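# The exact threshold for the Grundy domination number of Kneser graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Grundy domination number* of a graph is the largest number of vertices that can be listed so that each one dominates a vertex left undominated by the previous ones. Brešar, Kos and Torres showed that, for the Kneser graph $K_{n,r}$, this number is $\binom{n-1}{r-1}$ when $n$ is large enough. Campêlo and Severín conjectured that the threshold is $n=3r$. In this work, we prove their conjecture for every $r\ge2$. When $n-2r$ is a prime power, we also obtain the upper bound $\binom{n-1}{r-1}+\binom{n-1}{3r-n-1}$ below the threshold. It is attained for $n=3r-1$, and its second term is asymptotically sharp for each fixed value of $3r-n$. Finally, for $n\ge 3r$, we find the largest value of the general Grundy domination number of $K_{n,r}$.

## 1. Introduction

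A dominating set of a graph can be built by adding, one at a time, vertices that dominate something new. The longest possible run of this procedure defines the Grundy domination number [1]. With open neighborhoods instead of closed ones, it defines the Grundy total domination number [2]. Campêlo and Severín [4] unified both through a parameter $\gamma_{\rm gr}(G;C)$, where $C$ is the set of vertices whose neighborhoods are closed.

The *Kneser graph* $K_{n,r}$ has the $r$-subsets of $[n]\doteq\{1,\dots,n\}$ as its vertex set $V$, and its edges join disjoint sets. We always assume $r\ge2$ and $n\ge 2r+1$. The sets containing a fixed point are independent, so $\gamma_{\rm gr}(K_{n,r};V)\ge\binom{n-1}{r-1}$. Longer runs may exist. For instance, in $K_{5,2}$, the five vertices $14,15,23,12,13$, taken in this order, are the first to dominate $14,15,45,12,13$, respectively.

Brešar, Kos and Torres [3] proved that $\gamma_{\rm gr}(K_{n,r};\emptyset)=\binom{2r}{r}$. They also proved that $\gamma_{\rm gr}(K_{n,r};V)=\binom{n-1}{r-1}$ from some threshold $\bar n_r$ onwards, with $\bar n_2=6$ (see also [4, Theorem 6.1]). In [4], an upper bound $m_3$ and a tabu search were applied to 17 Kneser graphs. A gap remained in all of them, but the outcome led to the conjecture that $\bar n_r=3r$. Our main result confirms it.

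**Theorem 1.1.** *Let $r\ge2$ and $n\ge2r+1$. Then $\gamma_{\rm gr}(K_{n,r};V)=\binom{n-1}{r-1}$ if and only if $n\ge3r$.*

Some ingredients come from earlier work. Matrix ranks were used to bound Grundy domination numbers by Lin [14]. Our encoding of vertices by $(r-1)$-sets is the one in the proof of the Erdős–Ko–Rado theorem by Frankl and Füredi [7]; see [9] for a related polynomial proof. The treatment of intersection matrices modulo a prime follows the method of Frankl and Wilson [8].

In Section 2, we translate legal sequences into pairs of sets. In Section 3, we prove the upper bound for prime powers and construct long sequences for $n<3r$. Theorem 1.1 is proved in Section 4, and arbitrary sets $C$ are treated in Section 5. In Section 6, we compare our bounds with those of [4]. Section 7 states what remains open.

### 1.1. Definitions and notation

Let $G=(V,E)$ have no isolated vertices, and let $C\subseteq V$. Following [4], put $N\langle v\rangle\doteq N[v]$ if $v\in C$ and $N\langle v\rangle\doteq N(v)$ otherwise. A sequence $(v_1,\dots,v_m)$ is *legal* for $G;C$ if each $N\langle v_k\rangle$ has an element outside $\bigcup_{j<k}N\langle v_j\rangle$. Such an element is *footprinted* by $v_k$. The maximum length of a legal sequence is $\gamma_{\rm gr}(G;C)$.

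For Kneser graphs, we write
$$\alpha\doteq\binom{n-1}{r-1},\qquad \lambda\doteq\binom{2r}{r},\qquad c\doteq n-2r,\qquad d\doteq 3r-n .$$
The coefficient $\binom xk$ is the usual polynomial in $x$ if $k\ge0$, and is zero if $k<0$. We count $1$ as a prime power.

A family of sets is *intersecting* if no two members are disjoint. Two families are *cross-intersecting* if each member of one meets each member of the other. The *$l$-shadow* of a family consists of the $l$-subsets of its members.

### 1.2. Known results on families of sets

We use the following published theorems.

* **R1** (skew Bollobás inequality [5]). Let $P_j,Q_j$, $1\le j\le s$, be sets of size at most $k$, with $P_j\cap Q_j=\emptyset$ for all $j$ and $P_j\cap Q_l\neq\emptyset$ for $j<l$. Then $s\le\binom{2k}{k}$.
* **R2** (Hilton–Milner [10]). For $n>2r$, an intersecting family of $r$-subsets of $[n]$ with no common point has at most $\alpha-\binom{n-r-1}{r-1}+1$ members. For $\nu\ge 2k$, the sizes of two non-empty cross-intersecting families of $k$-subsets of $[\nu]$ sum to at most $\binom{\nu}{k}-\binom{\nu-k}{k}+1$.
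* **R3** (Kupavskii–Zakharov [13], after Frankl [6]). Let $n>2r$ and $3\le u\le r$, and let $\mathcal F$ be an intersecting family of $r$-subsets of $[n]$. If every point is avoided by at least $\binom{n-u-1}{n-r-1}$ members of $\mathcal F$, then $|\mathcal F|\le\alpha+\binom{n-u-1}{n-r-1}-\binom{n-u-1}{r-1}$.
* **R4** (Kruskal–Katona [11, 12]). Among families of $k$-sets of a given size, the initial segment of the colexicographic order has the smallest $l$-shadow. In Lovász's form [15], a family of $\binom xk$ sets of size $k$, with $x\ge k$ real, has a $(k-1)$-shadow of size at least $\binom{x}{k-1}$.

## 2. Legal sequences in Kneser graphs

Choose a footprinted vertex $u_j$ for each term $v_j$ of a legal sequence. This gives a *footprint list* of $G;C$, that is, pairs $(v_1,u_1),\dots,(v_m,u_m)$ such that $u_j\in N\langle v_j\rangle$ for all $j$ and $u_k\notin N\langle v_j\rangle$ for $j<k$.

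In any footprint list, the $v_j$ are distinct and form a legal sequence, and the $u_j$ are distinct too. A pair is a *loop* if $v_j=u_j$, and a *link* otherwise. The links form a footprint list of $G;\emptyset$.

Until Section 5, we work with $K_{n,r};V$. Here, a footprint list consists of pairs $(A_1,B_1),\dots,(A_m,B_m)$ of $r$-sets such that

* **L1)** $A_j=B_j$ or $A_j\cap B_j=\emptyset$, for all $j$;
* **L2)** $0<|A_j\cap B_k|<r$, for all $j<k$.

These conditions and R1 give the following.

**Observation 2.1.** *The sets in the loops form an intersecting family, and there are at most $\lambda$ links. The reversed list $(B_m,A_m),\dots,(B_1,A_1)$ is also a footprint list.*

Now fix $p\in[n]$ and let $X\doteq[n]\setminus\{p\}$. A vertex is *central* if it contains $p$, and *outer* otherwise. An *outer loop* is a loop whose vertex is outer. Let $\mathcal S$ be the family of $(r-1)$-subsets of $X$, so that $|\mathcal S|=\alpha$. For a vertex $A$, define
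$$\sigma(A)\doteq\{S\in\mathcal S: S\cup\{p\}\in N[A]\}.$$
If $A$ is central, then $\sigma(A)=\{A\setminus\{p\}\}$. If $A$ is outer, then $\sigma(A)$ consists of the $(r-1)$-subsets of $X\setminus A$. We denote by $\chi_A\in\mathbb R^{\mathcal S}$ the characteristic vector of $\sigma(A)$.

## 3. Obtaining upper and lower bounds

### 3.1. An upper bound for prime powers

**Theorem 3.1.** *If $n-2r$ is a prime power, then*
$$\gamma_{\rm gr}(K_{n,r};V)\le\binom{n-1}{r-1}+\binom{n-1}{3r-n-1}.$$

*Proof.* Let $c$ be a power of the prime $q$. Define two integer matrices indexed by $V$:
$$M_1(A,B)\doteq\langle\chi_A,\chi_B\rangle,\qquad 
M_2(A,B)\doteq\begin{cases}\binom{|A\cap B|-1}{d-1}&\text{if $A$ and $B$ are outer,}\\ 0&\text{otherwise.}\end{cases}$$
Let $M$ be $M_1-M_2$ reduced modulo $q$. We claim that $M(A,B)\ne0$ if and only if $B\in N[A]$.

If $A$ or $B$ is central, the claim follows from the definition of $\sigma$. Suppose both are outer, and let $i\doteq|A\cap B|$. Then $M_1(A,B)=\binom{c-1+i}{r-1}$. In the ring of power series over $\mathbb F_q$,
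$$(1+z)^{c-1+i}=(1+z^c)(1+z)^{i-1}.$$
Comparing the coefficients of $z^{r-1}$ gives
$$\binom{c-1+i}{r-1}\equiv\binom{i-1}{r-1}+\binom{i-1}{d-1}\pmod q .$$
Hence $M(A,B)=\binom{i-1}{r-1}$. This is $\pm1$ for $i\in\{0,r\}$ and zero for $0<i<r$, which proves the claim.

Thus, a footprint list of length $m$ selects a triangular submatrix $(M(A_j,B_k))$ with non-zero diagonal. Reduction modulo $q$ does not increase rank, so
$$m\le\operatorname{rank}_{\mathbb Q}M_1+\operatorname{rank}_{\mathbb Q}M_2 .$$
The first rank is at most $\alpha$, and $M_2=0$ if $d\le0$.

Let $d\ge1$. For $L\subseteq X$, let $f_L$ be the indicator function of the outer vertices containing $L$. Since $\binom{i-1}{d-1}=\sum_{l=0}^{d-1}(-1)^{d-1-l}\binom il$, each column of $M_2$ is a combination of functions $f_L$ with $|L|\le d-1$. For these sets $L$,
$$\binom{r-|L|}{d-1-|L|}f_L=\sum_{L\subseteq D\subseteq X,\ |D|=d-1}f_D ,$$
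and the coefficient on the left is positive. Therefore, $\operatorname{rank}_{\mathbb Q}M_2\le\binom{n-1}{d-1}$. ∎

### 3.2. Long sequences below the threshold

The example in the introduction consists of the link $(23,45)$ and all the sets containing the point $1$. The next result generalizes it.

**Proposition 3.2.** *Let $d\ge1$. Let $(A_j,B_j)$, $1\le j\le s$, be pairs of disjoint outer vertices with $1\le|A_j\cap B_k|\le d-1$ for $j<k$. Then $\gamma_{\rm gr}(K_{n,r};V)\ge\alpha+s$.*

*Proof.* For $j\le k$, we have $|X\setminus(A_j\cup B_k)|=r-1-d+|A_j\cap B_k|\le r-2$. So no central vertex is disjoint from both $A_j$ and $B_k$.

For each central vertex $F$, insert the loop $(F,F)$ just before the first given pair whose $A_j$ is disjoint from $F$, or at the end if there is none. Then $F$ meets every earlier $A_j$ and every later $B_k$. Central vertices meet each other and differ from outer ones, so L2 holds. ∎

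**Proposition 3.3.** *Let $n=3r-d$ with $1\le d\le r-1$. Then $\gamma_{\rm gr}(K_{n,r};V)-\alpha$ is at least*

1. *$1$, in all cases;*
2. *$n-2$, if $d=2$ and $r\ge4$;*
3. *$(1-o(1))\binom{n-1}{d-1}$, if $d$ is fixed and $r\to\infty$.*

*Proof.* In each case we give pairs for Proposition 3.2. For (1), a single pair suffices.

For (2), split $X$ into a set $P$ of size $r$, a set $Q$ of size $r-1$, and points $w,z_1,\dots,z_{r-3}$. Take the following three groups of pairs, in this order:

* $\big((P\setminus\{x\})\cup\{w\},\ \{x\}\big)$ for $x\in P$;
* $\big(\{z_i,\dots,z_{r-3}\},\ \{w,z_{i-1}\}\big)$ for $i=1,\dots,r-3$, where $z_0$ is omitted;
* $\big(\{y\},\ \{w,z_{r-3}\}\cup(Q\setminus\{y\})\big)$ for $y\in Q$.

Complete the first components to size $r$ with points of $P$, and the second components with points of $Q$. We obtain $n-2$ pairs of disjoint sets with $|A_j\cap B_k|=1$ for $j<k$.

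For (3), we may assume $t\doteq d-1\ge1$. Fix a positive integer $h$ and put $w\doteq\lceil r/h\rceil$, $L\doteq(t+1)2^h$ and $e\doteq tw+t+L$. For large $r$, split $X$ into

* sets $P,Q$ of size $r-e$ and sets $P^*,Q^*$ of size $e+t$;
* points $g_1,\dots,g_L$;
* a remainder $Z$, which has fewer than $r$ points and is divided into $h$ parts of size at most $w$.

Consider the $t$-sets $D\subseteq P\cup Q\cup Z$ with at most one point in each part of $Z$. Let $Z_D$ be the union of the parts that meet $D$. The *type* of $D$ is $(|D\cap P|,|D\cap Q|,Z_D)$. There are at most $L$ types. Number them so that $|D\cap Q|-|D\cap P|$ is non-decreasing, and list the sets $D$ by type.

For $D$ of the $\ell$th type, take the disjoint sets
$$\big((P\cup Z_D)\setminus D\big)\cup(D\cap Q)\cup\{g_\ell\},\qquad (D\setminus Q)\cup(Q\setminus D)\cup\{g_1,\dots,g_{\ell-1}\}.$$
Their sizes lie between $r-e-t$ and $r$. Complete them to $r$-sets $A_D$ and $B_D$ with points of $P^*$ and $Q^*$, respectively.

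Let $D$ precede $D'$. If their types coincide, then $|A_D\cap B_{D'}|=|D'\setminus D|$, which lies between $1$ and $t$. Otherwise, let the types be $(a,b,Z_D)$ and $(a',b',Z_{D'})$, and let $z$ count the parts meeting both sets. Then $1\le|A_D\cap B_{D'}|\le 1+a'+b+z$. Since $b-a\le b'-a'$,
$$2(a'+b+z)\le(a+b+z)+(a'+b'+z)\le2t .$$
Equality throughout would force equal types. So again $|A_D\cap B_{D'}|\le t$.

Finally, $|P\cup Q\cup Z|=n-1-2(e+t)-L$, and at most $h\binom w2\binom{n}{t-2}$ of its $t$-subsets are excluded. For large $r$, the number of pairs is therefore $(1-O(1/h))\binom{n-1}{t}$, with an implied constant depending only on $t$. As $h$ is arbitrary, (3) follows. ∎

Together with Theorem 3.1, this yields:

**Corollary 3.4.** *Let $n-2r$ be a prime power. Then $\gamma_{\rm gr}(K_{n,r};V)-\alpha$ equals $1$ if $n=3r-1$, and belongs to $\{n-2,n-1\}$ if $n=3r-2$ and $r\ge4$. For fixed $d\ge1$ and $r\to\infty$, it equals $(1-o(1))\binom{n-1}{d-1}$.*

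## 4. Determining the threshold

For $n\ge3r$, we now remove the hypothesis on $n-2r$ by working over $\mathbb R$. We first show that, in a suitable list, only outer loops can fail to contribute a new dimension of $\mathbb R^{\mathcal S}$. We then make up for those failures near the end of the list.

### 4.1. Independent vectors

Call a footprint list *extremal* if it has maximum length and, subject to that, as many loops as possible.

**Proposition 4.1.** *Let $n\ge3r$. If the $k$th pair of an extremal list is not an outer loop, then $\chi_{A_k}$ is not in the span of $\chi_{A_1},\dots,\chi_{A_{k-1}}$.*

*Proof.* If $B_k$ is central, the coordinate $B_k\setminus\{p\}$ is $1$ in $\chi_{A_k}$ and $0$ in the previous vectors. So assume that $B_k$ is outer and the pair is a link.

By extremality, replacing this pair with $(B_k,B_k)$ violates L2. As the $B_j$ are distinct, some $l>k$ has $B_l\cap B_k=\emptyset$. Since $A_k$ meets $B_l$, their union has at most $2r-1$ points. Also, $|X\setminus B_k|\ge2r-1$. Hence there are sets $Y$ and $B^*$ with
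$$(A_k\cup B_l)\setminus\{p\}\subseteq Y\subseteq X\setminus B_k,\qquad B_l\setminus\{p\}\subseteq B^*\subseteq Y,\qquad |Y|=2r-1,\quad |B^*|=r .$$
Let $\beta_i\doteq(-1)^i/\binom{r-1}{i}$ for $0\le i\le r-1$. Define $\beta\in\mathbb R^{\mathcal S}$ by $\beta(S)\doteq\beta_{|S\setminus B^*|}$ if $S\subseteq Y$, and $\beta(S)\doteq0$ otherwise.

For an $r$-set $T\subseteq Y$ with $i\doteq|T\setminus B^*|\ge1$,
$$\sum_{S\subseteq T}\beta(S)=i\beta_{i-1}+(r-i)\beta_i=0 .$$
The sum also vanishes for any larger $T\subseteq Y$ that does not contain $B^*$. Indeed, adding the identity over the $r$-subsets of $T$ counts each $S\subseteq T$ exactly $|T|-r+1$ times.

Let $j<k$. If $A_j$ is central, then $A_j\setminus\{p\}$ meets $B_k$ and is not contained in $Y$. If $A_j$ is outer, it meets both $B_k$ and $B^*$, so $T=Y\setminus A_j$ has at least $r$ points and does not contain $B^*$. In both cases, $\langle\beta,\chi_{A_j}\rangle=0$.

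On the other hand, exactly one member of $\sigma(A_k)$ is contained in $Y$. It is $A_k\setminus\{p\}$ if $A_k$ is central, and $Y\setminus A_k$ if $A_k$ is outer. Thus $\langle\beta,\chi_{A_k}\rangle\ne0$. ∎

### 4.2. Two counting results

For a footprint list and $0\le t\le m$, let $a_t$ be the number of outer vertices among $A_1,\dots,A_t$. Let $b_t$ be the number of outer vertices among $B_{t+1},\dots,B_m$.

**Proposition 4.2.** *Let $n\ge3r$. If a footprint list has length $m>\alpha$ and contains an outer loop, then $a_t+b_t>\binom{2r-2}{r-2}$ for every $t$.*

*Proof.* Let $(F,F)$ be an outer loop, in position $f$. Reversing the list if necessary, we may assume $f\le t$. The sets $A_1,\dots,A_t,B_{t+1},\dots,B_m$ are distinct, and $m-a_t-b_t$ of them are central.

By L2, any of these central sets that is disjoint from $F$ is some $A_j$ with $f<j\le t$. For such $j$, the set $B_j$ meets $F$. So the pair is a link, $p\notin B_j$ and $|B_j\setminus F|\le r-1$. The pairs $(A_j\setminus\{p\},B_j\setminus F)$ satisfy the hypotheses of R1, so there are at most $\binom{2r-2}{r-1}$ of them.

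However, at least $\binom{2r-1}{r-1}$ central vertices of $K_{n,r}$ are disjoint from $F$. Therefore,
$$m-a_t-b_t\le\alpha-\binom{2r-1}{r-1}+\binom{2r-2}{r-1}=\alpha-\binom{2r-2}{r-2}.\qquad∎$$

**Proposition 4.3.** *Let $|Y|=2r-1$ with $r\ge6$, or $|Y|=2r$ with $r\ge5$. Let $\mathcal Z,\mathcal Z'$ be cross-intersecting families of $(r-1)$-subsets of $Y$, each with at least four members. Then*
$$\Delta\doteq\binom{|Y|}{r-1}-|\mathcal Z|-|\mathcal Z'|\ge2r+1 .$$

*Proof.* If $|Y|=2r$, then R2 gives $\Delta\ge\binom{r+1}{2}-1\ge2r+1$.

Let $|Y|=2r-1$, and assume $z\doteq|\mathcal Z|\le|\mathcal Z'|$. The complements in $Y$ of the members of $\mathcal Z$ are $r$-sets, and their $(r-1)$-shadow is disjoint from $\mathcal Z'$. If $s$ is the size of that shadow, then $\Delta\ge s-z$. Moreover, $z\le\binom{2r-2}{r}$. Otherwise, R4 would give $s\ge\binom{2r-2}{r-1}$, and then $|\mathcal Z'|\le\binom{2r-2}{r}<z$.

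Suppose $4\le z\le r+1$. Two $r$-sets share at most one $(r-1)$-subset, so $s-z\ge(r-1)z-\binom z2$. This function is concave. Its values at the endpoints are $4r-10$ and $(r+1)(r-2)/2$.

Otherwise, write $z=\binom xr$ with $r+1\le x\le2r-2$. By R4,
$$s-z\ge\binom{x}{r-1}\frac{2r-1-x}{r}.$$
This is a product of positive linear factors, hence log-concave, so its minimum is at an endpoint. The values there are $(r+1)(r-2)/2$ and $\frac1r\binom{2r-2}{r-1}$.

All these endpoint values are at least $2r+1$ when $r\ge6$. ∎

### 4.3. Proof of Theorem 1.1

For $n<3r$, apply Proposition 3.3(1). Let $n\ge3r$, that is, $c\ge r$. If $c\le5$, then $c$ is a prime power and Theorem 3.1 applies. So assume $c\ge6$, and suppose that an extremal list has length $m>\alpha$.

Let $\mathcal F$ be the family of sets in its loops. By Observation 2.1,
$$|\mathcal F|>\alpha-\lambda. \tag{1}$$
Choose $p$ in as many members of $\mathcal F$ as possible, and let $g$ be the number of outer loops. Proposition 4.1 gives $m-g\le\alpha$. So $g\ge1$, and $\mathcal F$ has no common point.

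*Step 1: reduction to $c\in\{r,r+1\}$.* Suppose $c\ge r+2$. Then $\binom{n-r-1}{r-1}>\lambda$. For $r=2$, this reads $c+1>6$. For $r\ge3$, it follows from
$$\binom{2r+1}{r-1}=\frac{r(2r+1)}{(r+1)(r+2)}\,\lambda>\lambda .$$
Now R2 contradicts (1). Hence either $c=r\ge6$, or $c=r+1$ and $r\ge5$.

*Step 2: few saturated vertices.* Define
$$\mu\doteq\begin{cases}\binom{2r}{r-1}+\binom{2r-2}{r-2}&\text{if }c=r,\\[2pt] \binom{2r+1}{r-1}&\text{if }c=r+1.\end{cases}$$
Complements in $X$ of outer vertices have size $2r-1$ or $2r$, respectively. By R4,
$$\Big|\bigcup_{B\in\mathcal B}\sigma(B)\Big|\ge\mu\quad\text{for every family $\mathcal B$ of $2r+1$ outer vertices.} \tag{2}$$
We also have
$$\lambda+r(2r+1)\le\mu\le\binom{2r+1}{r-1}. \tag{3}$$
The second inequality follows from Pascal's rule. For the first, when $c=6$ the difference $\mu-\lambda$ is $1002-924=78$ (for $r=6$) or $330-252=78$ (for $r=5$), which suffices. In both cases $\mu/\lambda$ increases with $r$. When $r$ grows by one, $\lambda$ at least triples and $r(2r+1)$ does not, so the inequality persists.

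Suppose $g\ge r(2r+1)$. For $u=c-2$, we have $3\le u\le r$ and $\binom{n-u-1}{n-r-1}\le r(2r+1)$. Then R3 and (3) give $|\mathcal F|\le\alpha-\lambda$, contradicting (1). So $g<r(2r+1)$.

Let $\mathcal M\doteq\{S\in\mathcal S:S\cup\{p\}\notin\mathcal F\}$. By (1) and (3),
$$|\mathcal M|=\alpha-|\mathcal F|+g<\lambda+g<\mu .$$
Every outer $F\in\mathcal F$ has $\sigma(F)\subseteq\mathcal M$, because $\mathcal F$ is intersecting. Thus (2) gives $g\le2r$, and so $|\mathcal M|<\lambda+2r$.

Call an outer vertex $B$ *saturated* if $|\sigma(B)\setminus\mathcal M|\le3$. In particular, the vertices of outer loops are saturated. If there were $2r+1$ saturated vertices, (2) would give
$$\mu\le|\mathcal M|+3(2r+1)<\lambda+8r+3,$$
contradicting (3) since $r\ge5$. So at most $2r$ vertices are saturated.

*Step 3: splitting the list.* As $r\ge5$, Proposition 4.2 gives $a_t+b_t>\binom{2r-2}{r-2}\ge5r+1$ for every $t$. Taking $t=0$ shows that some $B_k$ is outer and not saturated. Choose the largest such $k$, and put $B\doteq B_k$ and $t\doteq k-1$.

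Let $g'$ be the number of outer loops among the first $t$ pairs. The sum $g'+b_t$ counts distinct outer vertices $B_j$, all saturated except $B$. Hence
$$g'+b_t\le2r+1, \tag{4}$$
and consequently $a_t>3r$.

Let $\mathcal Z$ consist of the members of $\sigma(B)$ that contain $A_j\setminus B$ for some outer $A_j$ with $j\le t$. Each of these differences has at most $r-1$ points. If one has fewer, it lies in at least $r+1$ members of $\mathcal Z$. Otherwise, each member of $\mathcal Z$ arises from at most $r$ sets $A_j$, and there are more than $3r$ of those. In either case, $|\mathcal Z|\ge4$.

Let $\Gamma$ consist of the members of $\sigma(B)$ that are disjoint from some member of $\mathcal Z$. Each $S\in\Gamma$ belongs to $\sigma(A_j)\cap\sigma(B_k)$ for some $j<k$. By L2, a loop at $S\cup\{p\}$ could lie neither after position $j$ nor before position $k$. So $\Gamma\subseteq\mathcal M$.

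As $B$ is not saturated, $\sigma(B)\setminus\Gamma$ has at least four members. Applying Proposition 4.3 to $\mathcal Z$ and $\sigma(B)\setminus\Gamma$, with $Y=X\setminus B$, we get
$$|\Gamma|-|\mathcal Z|\ge2r+1. \tag{5}$$

*Step 4: counting dimensions.* Let $U$ be the span of $\chi_{A_1},\dots,\chi_{A_t}$. By Proposition 4.1, $\dim U\ge t-g'$.

Consider the vectors $\eta\in\mathbb R^{\mathcal S}$ supported on $\Gamma$ such that
$$\sum_{S:\ S\cap Z=\emptyset}\eta(S)=0\qquad\text{for all }Z\in\mathcal Z. \tag{6}$$
By (5), they form a space of dimension at least $2r+1$. We claim that it lies in $U^\perp$.

Let $j\le t$. If $A_j$ is central, then $\chi_{A_j}$ vanishes on $\sigma(B)$. If $A_j$ is outer, put $W\doteq A_j\setminus B$ and add the equations (6) over all $Z\in\sigma(B)$ containing $W$. The result is
$$\binom{c-|W|}{r-1-|W|}\,\langle\eta,\chi_{A_j}\rangle=0 .$$
The coefficient is positive, which proves the claim.

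There are also $m-t-b_t$ central vertices $B_l$ with $l>t$. By L2, none of the sets $B_l\setminus\{p\}$ belongs to any $\sigma(A_j)$ with $j\le t$. Their unit vectors therefore lie in $U^\perp$ and are supported outside $\Gamma$. Using (4), we obtain
$$\alpha=\dim U+\dim U^\perp\ge(t-g')+(2r+1)+(m-t-b_t)\ge m .$$
This contradicts $m>\alpha$. ∎

## 5. The general Grundy domination number

The next comparison holds in every graph. It transfers our bounds to an arbitrary set $C$.

**Proposition 5.1.** *Let $G=(V,E)$ have no isolated vertices, and let $C\subseteq V$. Then*
$$\gamma_{\rm gr}(G;C)\le\gamma_{\rm gr}(G;V)+\min\big\{|V\setminus C|,\ \tfrac12\gamma_{\rm gr}(G;\emptyset)\big\}.$$

*Proof.* Take a longest footprint list of $G;C$. Let $D$ be the set of vertices $w$ such that $w=v_j=u_k$ for some $j<k$. Then $D\subseteq V\setminus C$. Deleting the $|D|$ pairs with $v_j\in D$ leaves a footprint list of $G;V$.

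The set $D$ is independent. Indeed, let $w=v_j=u_k$ and $w'=v_{j'}=u_{k'}$ be members with $j<j'$. Then $j<k'$, so $w'\notin N(w)$. Hence no link contains two vertices of $D$. Each vertex of $D$ occurs in two links, so $2|D|\le\gamma_{\rm gr}(G;\emptyset)$. ∎

**Corollary 5.2.** *For $n\ge3r$ and every $C\subseteq V$,*
$$\gamma_{\rm gr}(K_{n,r};C)\le\binom{n-1}{r-1}+\min\Big\{|V\setminus C|,\ \binom{2r-1}{r-1}\Big\}.$$
*Equality holds if the members of $V\setminus C$ share a point and lie in a common $2r$-set. In particular, the maximum over all $C$ is $\binom{n-1}{r-1}+\binom{2r-1}{r-1}$.*

*Proof.* The inequality follows from Theorem 1.1, Proposition 5.1 and R1.

For equality, let $p$ be the common point and $Y$ the $2r$-set. List first the pairs $(D,Y\setminus D)$ for $D\in V\setminus C$. Continue with loops at the other vertices containing $p$, and finish with the pairs $(Y\setminus D,D)$. This is a footprint list of $K_{n,r};C$ of length $\alpha+|V\setminus C|$. There are $\binom{2r-1}{r-1}$ possible sets $D$, which gives the maximum. ∎

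## 6. Comparison with the computed bounds

Table 1 covers the 17 graphs examined in [4], with $C=V$. The lower bounds and the values of $m_3$ are taken from that paper. The last column comes from Theorems 1.1 and 3.1, and boldface indicates that it matches the lower bound.

| $n$ | $r$ | lower bound in [4] | upper bound $m_3$ in [4] | new upper bound |
|---|---|---|---|---|
| 8 | 3 | 22 | 37 | **22** |
| 9 to 17 | 3 | 28 to 120 | 50 to 226 | **28 to 120** |
| 9 | 4 | 77 | 115 | 84 |
| 10 | 4 | 93 | 179 | **93** |
| 11 | 4 | 121 | 265 | **121** |
| 12 | 4 | 165 | 375 | **165** |
| 13 | 4 | 220 | 512 | **220** |
| 11 | 5 | 296 | 448 | 330 |
| 12 | 5 | 379 | 746 | 385 |

*Table 1: Bounds on $\gamma_{\rm gr}(K_{n,r};V)$.*

The gap is closed for 14 graphs and reduced for the other three. Among the exact values, only that of $K_{10,4}$ relies on a sequence computed in [4].

## 7. Conclusions

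We have proved that $\bar n_r=3r$ for every $r\ge2$. From that threshold onwards, we have also determined the largest value of $\gamma_{\rm gr}(K_{n,r};C)$ over all $C$.

Below the threshold, the picture is incomplete. Our constructions need no arithmetic hypothesis, but the upper bound is proved only when $n-2r$ is a prime power. We conjecture that this hypothesis is unnecessary, that is,
$$\gamma_{\rm gr}(K_{n,r};V)\le\binom{n-1}{r-1}+\binom{n-1}{3r-n-1}\qquad\text{for all } 2r<n<3r .$$
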